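# Submodular Max-Min Optimization: How Large Must an Effective Set Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the minimum of polynomially many monotone submodular functions under a cardinality constraint is inapproximable, but it becomes easy once the budget $k$ is multiplied by a logarithmic factor. We show that this remedy fails in the submodular minimax model of Mualem, Elenberg, Feldman and Karbasi. In that model the adversary picks a subset of $n_1$ elements, and the objective is submodular for each player separately. For $k\ge n_1^{1/4}\log^2 n_1$, an algorithm making polynomially many value queries must output $\tilde\Omega(n_1^{2/3}k^{1/3})$ elements to get a constant fraction of the optimum. The budget may therefore have to grow by a factor of $\tilde\Omega(\sqrt{n_1})$. Without monotonicity no increase of the budget helps, because the model then encodes every set function.

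We also show where the hardness ends. Although the adversary has $2^{n_1}$ strategies, in the monotone case $k+\tilde O(n_1)$ elements always suffice for a $1-1/e-\varepsilon$ fraction of the optimum. Hence, up to logarithmic factors, the problem passes from inapproximable to optimally approximable at $k=n_1$.

## 1 Introduction

Submodular maximization is a standard way to select sensors, features and summaries. Often the objective is uncertain, and the selected set has to be good in each of $m$ scenarios. Krause et al. [11] proved that this robust problem has no finite approximation ratio. They also gave the usual way around the hardness, which is to select slightly more elements. A budget larger by a factor of $O(\log m)$ suffices for nearly optimal value [11, 19].

Mualem et al. [13] replaced the list of scenarios with a second player, who also chooses a set. They call a set of one player *effective* if it is good against every response of the other. If the objective is submodular on the union of the two ground sets, they show that the maximization player's task is no harder than ordinary submodular maximization. If it is only submodular for each player separately, they rule out every finite approximation ratio unless $BPP=NP$ [13, Theorems 2.3 and 2.4].

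Their proof encodes $m$ scenarios using $m-1$ elements of the minimization player. The resulting hard instances have two special features. First, in the monotone case a logarithmic increase of the budget solves them. Second, the minimization player has at least as many elements as the budget. Since this player has exponentially many strategies, one may suspect that neither feature is necessary. We prove that the first can be removed, with a polynomial margin, and that the second cannot be removed beyond logarithmic factors.

### 1.1 Our theoretical contribution

Let $\mathcal N_1$ and $\mathcal N_2$ be disjoint non-empty ground sets of sizes $n_1$ and $n_2$. The objective is a non-negative function $f(X,Y)$ of sets $X\subseteq\mathcal N_1$ and $Y\subseteq\mathcal N_2$, accessed through a value oracle. Following [13], $f$ is *disjointly submodular* if it is submodular in each argument when the other is fixed. It is *$\mathcal N_2$-monotone* if it is non-decreasing in $Y$. We call a non-negative function with both properties *admissible*. Given a budget $1\le k\le n_2$, write

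$$g(Y)=\min_{X\subseteq\mathcal N_1}f(X,Y),\qquad \tau=\max_{|Y|\le k}g(Y).$$

An algorithm may output more than $k$ elements, but its value is always compared with $\tau$. Evaluating $g$ is a submodular minimization problem, and so takes polynomial time. Thus, the difficulty lies in finding a good set rather than in recognizing one.

**Table 1.** Our results for disjointly submodular objectives. The first three rows bound the worst case of any randomized algorithm making polynomially many queries. The last two rows are algorithms.

| Assumptions | Size of output | Value |
|---|---|---|
| $\mathcal N_2$-monotone, $n_1^{1/4}\log^2n_1\le k\le n_1/2$ | $n_1^{2/3}k^{1/3}/\log n_1$ | $o(\tau)$ (Cor. 2.2) |
| $\mathcal N_2$-monotone, $\sqrt{n_1}\log n_1\le k=o(n_1)$ | $k$ | $o(\tau)$ (Cor. 2.2) |
| no monotonicity | unlimited | $0$ (Thm. 2.3) |
| $\mathcal N_2$-monotone | $\beta k+\tilde O(n_1/\varepsilon^2)$ | $(1-e^{-\beta}-\varepsilon)\tau$ (Thm. 3.1) |
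| $\mathcal N_2$-monotone, $k\ge C\varepsilon^{-3}n_1\log^3(n_1/\varepsilon)$ | $k$ | $(1-1/e-\varepsilon)\tau$ (Cor. 3.2) |

The lower bounds need no complexity assumption. The second and last rows locate the threshold for constant factor approximation up to a factor of $O(\log^3 n_1)$. Below this threshold we do not determine the exact output size that is needed. In the range of the first row, it lies between $\tilde\Omega(n_1^{2/3}k^{1/3})$ and $\tilde O(n_1)$.

### 1.2 Related work

**Robust submodular maximization.** For $m$ explicit objectives, a $1-1/e-\varepsilon$ fraction of the optimum can be obtained within the budget when $m$ is constant [5], when $m=o(k/\log^3k)$ [20], and when $k=\Omega(\varepsilon^{-3}m\log m)$ [16]. In our setting $m=2^{n_1}$. These algorithms then need a budget exponential in $n_1$, those of [11, 19] use order $kn_1$ elements, and all of them take exponential time. Adversaries ranging over a convex set were studied in [1, 17], mainly with the aim of finding a mixed strategy or a solution for the minimization player.

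**Network design.** The capacity that a set $Y$ of edges places across a cut $X$ is an admissible function. Chakrabarty et al. [4] proved that buying the cheapest edge set supporting a given flow is Label Cover hard. That result is conditional and concerns meeting the target exactly. Our bound is unconditional, is polynomial, and tolerates any constant loss in value.

**Techniques.** Hiding a random set from a value oracle is a standard method [6, 18]. Smoothing the objective and restoring submodularity with a concave term comes from Vondrák [21]. Turning an arbitrary function into a submodular one by adding a strictly submodular term comes from [10, 14]. Our algorithm uses Wolsey's covering inequalities [22], the round-or-cut method of Carr et al. [3], and the separate treatment of large marginals from [5, 20]. Its pattern of repeatedly sampling and halving what is still missing is borrowed from work on sunflowers and thresholds [2, 7].

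## 2 Lower bounds for max min optimization

Our main lower bound is the following trade-off between queries, output size and value.

**Theorem 2.1.** *Let $k,B\in\{1,\dots,n\}$, $n_1=2n$ and $n_2=n$. For every randomized algorithm that makes at most $Q$ queries and outputs a set $\hat Y$ of size at most $B$, there is an admissible $f$ with $\tau\ge1$ such that, with probability at least $1-(3Q+1)e^{-kB/n}$,*

$$g(\hat Y)\le 648\cdot\frac{B^3}{kn^2}\Bigl(3+\ln\frac nB\Bigr).$$

In the construction, the minimization player is forced to choose two supersets of $Y$. The main term of the objective multiplies the fractions of a hidden $k$-set that lie in $Y$ and in the two supersets. This product is disjointly submodular because one of the supersets is represented by its complement. We then cancel the product on every query that is not correlated with the hidden set. The cancellation must be paid for with a symmetric term, whose size is essentially $n/k$ times the *cube* of the density of $Y$. Section 2.1 has the details.

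**Corollary 2.2.** *Let $n_1=2n$ and $n_2=n$, and consider an algorithm making $n^{O(1)}$ queries. Each of the following holds on some admissible instance with probability $1-o(1)$.*

1. *If $n^{1/4}\log^2n\le k\le n$ and the algorithm outputs at most $(n^2k/\log^2n)^{1/3}$ elements, then $g(\hat Y)=O(\tau/\log n)$. For $k=\lceil n^{1/4}\log^2n\rceil$, this output size exceeds the budget by a factor of $\Omega(\sqrt n/\log^2n)$.*
2. *If $\sqrt n\log n\le k\le n/2$ and the algorithm outputs at most $k$ elements, then $g(\hat Y)=O\bigl((k/n)^2\log(n/k)\bigr)\cdot\tau$.*

To get the corollary, apply Theorem 2.1 with $B=\lfloor(n^2k/\log^2n)^{1/3}\rfloor$ and with $B=k$, respectively. In both cases $kB/n=\Omega(\log^2n)$.

Without monotonicity, disjoint submodularity imposes no structure at all on $g$. The next theorem, proved in Section 2.2, shows that exhaustive search is then optimal up to a constant factor in the number of queries to the encoded function.

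**Theorem 2.3.** *For every $h\colon2^{\mathcal N_2}\to[0,1]$ there is a non-negative disjointly submodular $f$ with $n_1=n_2$ and $g=h$, such that $f(X,Y)$ can be computed from $X$, $Y$ and $h(Y)$. Consequently, for every non-empty constraint $\mathcal F_2\subseteq2^{\mathcal N_2}$, finding with probability $2/3$ a set whose value is a positive fraction of $\max_{Y\in\mathcal F_2}g(Y)$ takes at least $\frac23|\mathcal F_2|-1$ queries. This holds even if the output may be infeasible.*

### 2.1 Proof of Theorem 2.1

Let $\delta=B/n$ and $\eta=4/n$, and fix a set $P\subseteq[n]$ of size $k$. We first define a few functions of a single set, and then assemble $f$ from them.

Let $\chi\colon[0,\infty)\to[0,1]$ be the twice continuously differentiable function with $\chi(0)=0$, $\chi'(0)=1$ and

$$\chi''(z)=\begin{cases}-2\cos^2(\pi z)&\text{if }1/2\le z\le3/2,\\0&\text{otherwise.}\end{cases}$$

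This function is concave and non-decreasing. It equals $z$ for $z\le1/2$, and equals $1$ for $z\ge3/2$. For $t\in(0,6]$, let

$$W(t)=\frac nk\,t\Bigl(3+\ln\frac6t\Bigr),\qquad\text{so that}\qquad W'(t)\ge\frac{2n}k\quad\text{and}\quad W''(t)=-\frac{n}{kt}.$$

For $S\subseteq[n]$, define

$$a(S)=\frac{|S\cap P|}{k},\qquad \theta(S)=2\delta+\eta|S|,$$

$$c=\theta\cdot\chi(a/\theta),\qquad w=W(\theta),\qquad \psi=w+c-a.$$

Note that $\theta\in[2\delta,6]$, and that $\theta$ and $w$ do not depend on $P$. Call $S$ *typical* if $a(S)\le\theta(S)/2$. On typical sets, $c=a$ and $\psi=w$.

Adding an element $u\notin S$ to $S$ increases $\theta$ by $\eta$ and increases $a$ by $\alpha_u$, where $\alpha_u=1/k$ for $u\in P$ and $\alpha_u=0$ otherwise. We denote by $\Delta_u$ the change in a function caused by this addition.

**Lemma 2.4.** *The following hold for every set $S$ and element $u\notin S$.*

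1. *$0\le c\le\min\{a,\theta,\psi\}$.*
2. *$0\le\Delta_uc\le\alpha_u+\eta\le\Delta_u\psi$.*
3. *The functions $w$ and $w+c$ are submodular.*

*Proof.* Write $z=a/\theta$. The partial derivatives of $\theta\chi(a/\theta)$ with respect to $a$ and $\theta$ are $\chi'(z)$ and $\chi(z)-z\chi'(z)$. Both lie in $[0,1]$, and so $0\le\Delta_uc\le\alpha_u+\eta$. Moreover, $\Delta_uw\ge2n\eta/k=8/k$. Since $\eta\le4/k$, we get $\Delta_u\psi\ge7/k\ge\alpha_u+\eta$, which proves part 2.

The bound on $\Delta_u w$ and the inequality $w(\varnothing)\ge0$ give $w\ge a$, that is, $\psi\ge c$. The rest of part 1 follows from $0\le\chi(z)\le\min\{z,1\}$.

The function $w$ is submodular because it is a concave function of $|S|$. For distinct $u,v\notin S$, the second difference $\Delta_u\Delta_v(w+c)$ is an average of mixed second derivatives of $W(\theta)+\theta\chi(a/\theta)$ in the directions $(\alpha_u,\eta)$ and $(\alpha_v,\eta)$. Each such derivative has the form

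$$\frac1\theta\Bigl[\chi''(z)(\alpha_u-z\eta)(\alpha_v-z\eta)-\frac{4\eta}k\Bigr].$$

If $\alpha_u=\alpha_v$, the first term in the brackets is non-positive. Otherwise it is at most $|\chi''(z)|\,z\eta/k\le3\eta/k$, because $|\chi''|\le2$ and $\chi''$ vanishes for $z>3/2$. In both cases the derivative is negative. ∎

Let $\mathcal N_2=[n]$, and let $\mathcal N_1$ consist of two copies $i'$ and $i''$ of each $i\in[n]$. A pair $(X,Y)$ determines three subsets of $[n]$:

$$S_1=\{i: i'\in X\},\qquad S_2=\{i:i''\notin X\},\qquad S_3=Y.$$

We write $a_j$ for $a(S_j)$, and similarly for the other functions. The objective is

$$f_P(X,Y)=a_1a_2a_3-c_1c_2c_3+\psi_1\theta_2\theta_3+\theta_1\psi_2\theta_3+\theta_1\theta_2\psi_3+\Pi,$$

where $\Pi=|S_3\setminus S_1|+|S_3\setminus S_2|$.

**Lemma 2.5.** *The function $f_P$ is admissible, and $f_P(X,P)\ge1$ for every $X$.*

*Proof.* By Lemma 2.4, the three terms involving $\psi$ are non-negative, and $\psi_1\theta_2\theta_3\ge c_1c_2c_3$. Hence $f_P\ge a_1a_2a_3+\Pi\ge0$. When $Y=P$, either $\Pi\ge1$, or $P\subseteq S_1\cap S_2$ and $a_1a_2a_3=1$. Thus $f_P(X,P)\ge1$.

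*Monotonicity.* Adding $u$ to $S_3$ changes $\theta_1\theta_2\psi_3-c_1c_2c_3$ by $\theta_1\theta_2\Delta_u\psi_3-c_1c_2\Delta_uc_3\ge0$. None of the other terms decreases.

*Submodularity in each $S_j$.* Fix $S_2$ and $S_3$. Up to a constant and a modular function of $S_1$, the objective equals

$$(\theta_2\theta_3-c_2c_3)(w_1+c_1)+c_2c_3\,w_1.$$

This is a non-negative combination of submodular functions. The same argument applies to $S_2$ and to $S_3$, since $\Pi$ is modular in each of the three sets. In particular, $f_P$ is submodular in $Y$.

*Submodularity in $X$.* We need the second difference of $f_P$ to be non-positive for every two elements of $\mathcal N_1$. For two elements of the same copy of $[n]$, this follows from the previous paragraph, since complementation preserves submodularity.

Consider now elements $u'$ and $v''$. Adding $v''$ to $X$ removes $v$ from $S_2$. We must therefore show that adding $u$ to $S_1$ and $v$ to $S_2$ has a *non-negative* second difference. This second difference is

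$$\alpha_u\alpha_va_3-(\Delta_uc_1)(\Delta_vc_2)c_3+\eta(\Delta_u\psi_1+\Delta_v\psi_2)\theta_3+\eta^2\psi_3.\tag{1}$$

By part 2 of Lemma 2.4,

$$(\Delta_uc_1)(\Delta_vc_2)\le(\alpha_u+\eta)(\alpha_v+\eta)\le\alpha_u\alpha_v+\eta(\Delta_u\psi_1+\Delta_v\psi_2).$$

Since $c_3\le a_3$ and $c_3\le\theta_3$, expression (1) is non-negative. ∎

From now on, $P$ is a uniformly random $k$-subset of $[n]$.

**Lemma 2.6.** *For every $x\in[0,1]^n$,*

$$\Pr\Bigl[\tfrac1k\textstyle\sum_{u\in P}x_u\ge\delta+2\|x\|_1/n\Bigr]\le e^{-\delta k}.$$

*In particular, a fixed set is typical with probability at least $1-e^{-\delta k}$.*

*Proof.* Let $Z=\sum_{u\in P}x_u$. The expectation of a convex function of a sample sum can only increase when we sample with replacement instead [9, Theorem 4]. Hence

$$\mathbb E[e^Z]\le\bigl(1+(e-1)\|x\|_1/n\bigr)^k\le e^{2k\|x\|_1/n},$$

and Markov's inequality gives the claim. ∎

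*Proof of Theorem 2.1.* When $S_1$, $S_2$ and $S_3$ are all typical, $f_P$ agrees with

$$f_0=w_1\theta_2\theta_3+\theta_1w_2\theta_3+\theta_1\theta_2w_3+\Pi,$$

which does not depend on $P$. The function $f_0$ is also admissible, since every factor in it is non-negative, monotone and submodular.

Fix the random bits of the algorithm, and run it on $f_0$. Its queries and its output $\hat Y$ involve at most $3Q+1$ subsets of $[n]$, none of which depends on $P$. By Lemma 2.6, they are all typical with probability at least $1-(3Q+1)e^{-kB/n}$. In that event the algorithm behaves identically on $f_P$.

Let $X$ be the response for which $S_1=S_2=\hat Y$. Then $\Pi=0$, and $\theta(\hat Y)\le6\delta$. Since $W$ is increasing,

$$g(\hat Y)\le f_P(X,\hat Y)=f_0(X,\hat Y)\le3(6\delta)^2\,W(6\delta)=648\cdot\frac{B^3}{kn^2}\Bigl(3+\ln\frac nB\Bigr).$$

By averaging, some fixed $P$ gives the same probability bound over the random bits alone. Lemma 2.5 shows that $\tau\ge1$ for this $P$. ∎

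**Remark.** The proof shows that $f_P$ and $f_0$ are indistinguishable, so estimating $\tau$ is hard as well. Also, the monotonicity and submodularity inequalities above all hold with slack at least $n^{-4}$. Rounding the values up to multiples of $n^{-10}$ therefore gives hard instances whose values have $O(\log n)$ bits.

### 2.2 Proof of Theorem 2.3

Identify both ground sets with $[n]$, where $n=n_2$, and define

$$f(X,Y)=h(Y)+n\,|X\triangle Y|-(|X|-|Y|)^2.$$

Since $\bigl||X|-|Y|\bigr|\le|X\triangle Y|\le n$, we have $f(X,Y)\ge h(Y)$, with equality at $X=Y$. Thus $f\ge0$ and $g=h$.

In either argument, the second differences of $|X\triangle Y|$ are $0$, and those of $-(|X|-|Y|)^2$ are $-2$. The second differences of $h(Y)$ are at most $2$. Hence $f$ is disjointly submodular.

For the query bound, let $h$ be the indicator of a uniformly random $P\in\mathcal F_2$. A query $(X,Y)$ reveals only whether $Y=P$, and $P$ is the only set of positive value. An algorithm making $Q$ queries thus outputs $P$ with probability at most $(Q+1)/|\mathcal F_2|$. ∎

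## 3 Upper bounds for max min optimization

This section limits how far Theorem 2.1, and Theorem 2.4 of [13], can be strengthened. We assume that the values of $f$ are rationals of at most $\varphi$ bits, for a known $\varphi$. This parameter affects only the running time.

**Theorem 3.1.** *There is a randomized algorithm that, given an admissible $f$, $\beta>0$ and $\varepsilon\in(0,1/2]$, always outputs a set $\hat Y$ with*

$$|\hat Y|\le\beta k+O\bigl(\varepsilon^{-2}n_1\log^3(n_1/\varepsilon)\bigr)\qquad\text{and}\qquad g(\hat Y)\ge(1-e^{-\beta}-\varepsilon)\tau.$$

*Its expected running time is polynomial in $n_1$, $n_2$, $\varphi$, $\beta$ and $1/\varepsilon$.*

Applying the theorem with $\beta=1-\varepsilon/2$ and accuracy $\varepsilon/2$ gives the following.

**Corollary 3.2.** *There is a constant $C$ such that, whenever $f$ is admissible and $k\ge C\varepsilon^{-3}n_1\log^3(n_1/\varepsilon)$, a set $\hat Y$ with $|\hat Y|\le k$ and $g(\hat Y)\ge(1-1/e-\varepsilon)\tau$ can be found in expected polynomial time.*

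The constant $1-1/e$ is optimal even when $f$ ignores $X$ [15]. Monotonicity is necessary too: adding dummy elements to $\mathcal N_2$ in Theorem 2.3 gives non-monotone instances that need $\Omega(2^{n_1})$ queries for every $k\ge n_1$.

A random sample of elements cannot be good against all responses at once, because a response may depend on a few specific elements. We show instead that after sampling, every response can be *repaired* by a small set of its own, and that this holds even for mixed responses. Duality then turns these individual repairs into a single distribution over small sets. Sampling $\tilde O(n_1)$ more elements from this distribution halves the size of the repairs, and we iterate.

### 3.1 Proof of Theorem 3.1

Let $d=n_1$ and $\gamma=\varepsilon^2/d$. We may assume that $\beta$ and $\varepsilon$ are rational. We prove the theorem with a loss of $O(\varepsilon)$ in place of $\varepsilon$, which suffices after rescaling.

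For $x\in[0,1]^d$, order the elements $v_1,\dots,v_d$ of $\mathcal N_1$ by decreasing coordinate, and let $X_j=\{v_1,\dots,v_j\}$. There is a unique probability vector $p$ such that $x=\sum_{j=0}^dp_j\mathbf 1_{X_j}$. The Lovász extension of $f$ in its first argument is

$$F(x,Y)=\sum_{j=0}^dp_j\,f(X_j,Y).$$

For fixed $x$, it is non-negative, monotone and submodular in $Y$. Moreover, $\min_xF(x,Y)=g(Y)$. By submodularity in $X$, the affine function

$$\ell_{x,Y}(z)=f(\varnothing,Y)+\sum_{j=1}^dz_{v_j}\bigl[f(X_j,Y)-f(X_{j-1},Y)\bigr]$$

is at most $F(z,Y)$ on the whole cube, with equality at $z=x$ [12]. We write $F(x,u\mid S)=F(x,S\cup\{u\})-F(x,S)$.

Let $M=\lceil(d+1)^2/\gamma\rceil$ and $\Gamma=\{0,1/M,\dots,1\}^d$. Let $H=\lceil\ln(2|\Gamma|)\rceil$, and note that $H=O(d\log(d/\varepsilon))$.

**Lemma 3.3.** *Given $x\in[0,1]^d$, one can compute $\bar x\in\Gamma$ such that $F(\bar x,Y)\le(1+\gamma)F(x,Y)$ for every $Y$.*

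*Proof.* Round every weight $p_j$ except the largest down to a multiple of $1/M$, and add the removed mass to the largest weight. The new weights, on the same chain, define a point $\bar x\in\Gamma$. The largest weight was at least $1/(d+1)$ and grows by at most $d/M$. Thus no weight grows by a factor of more than $1+\gamma$. ∎

We use the ellipsoid method in the following standard form.

**Lemma 3.4** ([8, Chapter 6]). *Let $K$ be an explicitly given rational polytope. Suppose that an oracle, given a rational point of $K$, either halts the process or returns a linear inequality that the point violates, of encoding length at most $s$. There is an algorithm, running in time polynomial in $s$ and the size of $K$, that either is halted by the oracle or collects inequalities with no common solution in $K$.*

A *$(D,b)$-completion* of a set $Y$ is a distribution $\mu$ on at most $d+2$ sets $A\subseteq\mathcal N_2$, each of size at most $D$, such that

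$$\mathbb E_{A\sim\mu}[F(x,Y\cup A)]\ge b\qquad\text{for all }x\in[0,1]^d.$$

**Observation 3.5.** *From a $(D,b)$-completion of $Y$, one can compute a vector $y\in\mathbb R_{\ge0}^{\mathcal N_2}$ with $\|y\|_1=D$ such that, for all $x$ and all $S\supseteq Y$,*

$$\sum_{u\in\mathcal N_2}y_u\,F(x,u\mid S)\ge b-F(x,S).\tag{2}$$

*Proof.* Let $y_u=\Pr[u\in A]$. By submodularity and monotonicity, the left side of (2) is at least $\mathbb E[F(x,S\cup A)]-F(x,S)\ge b-F(x,S)$. Increasing a coordinate until $\|y\|_1=D$ preserves this inequality. ∎

The next proposition describes one round of the algorithm.

**Proposition 3.6.** *Suppose we are given a set $Y$, positive integers $D,D',N$, a rational vector $y\ge0$ with $\|y\|_1=D$, and positive rationals $b,b',L$ such that*

$$(1+\gamma)b'<(1-e^{-L})\,b\tag{3}$$

*and, for some $\lambda>0$,*

$$(1-e^{-\lambda})\frac{ND'}{LD}-\lambda D'\ge H.\tag{4}$$

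*Then, in expected time polynomial in $N$ and the input size, one can find either*

- *a point $x\in\Gamma$ and a set $S\supseteq Y$ that violate (2), or*
- *a set $R$ of at most $N$ elements together with a $(D',b')$-completion of $Y\cup R$.*

We first derive the theorem from the proposition.

*Proof of Theorem 3.1.* Let $2^r$ be the smallest power of two that is at least $2H/\varepsilon^2$. Then $r=O(\log(d/\varepsilon))$, and so $r\gamma=O(\varepsilon)$. Fix a rational $\rho\in[1-e^{-\beta}-3\varepsilon,\ 1-e^{-\beta}-2\varepsilon]$. We may assume $\rho>0$, since otherwise the empty set is a valid output.

*The first round.* Given a guess $b>0$ for $\tau$, use the parameters

$$Y=\varnothing,\quad D=k,\quad D'=2^r,\quad N=\lceil\beta k\rceil,\quad L=(1-\varepsilon)\beta,\quad b'=\rho b.$$

Condition (3) holds because $\gamma<\varepsilon$ and $e^{-L}-e^{-\beta}\le\varepsilon\beta e^{-\beta/2}\le\varepsilon$. Condition (4) holds for $\lambda=\varepsilon$, because its left side is then at least

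$$D'\Bigl(\frac{\varepsilon-\varepsilon^2/2}{1-\varepsilon}-\varepsilon\Bigr)\ge\frac{\varepsilon^2D'}2\ge H.$$

Apply Lemma 3.4 to $K=\{y\ge0:\|y\|_1=k\}$, with Proposition 3.6 as the oracle. In the first outcome the oracle returns the violated inequality (2). This inequality has polynomial encoding length since $x\in\Gamma$. In the second outcome the oracle halts, and we say that the guess *succeeds*.

If $b\le\tau$, the distribution concentrated on an optimal set is a $(k,b)$-completion of $\varnothing$. By Observation 3.5, the inequalities (2) then have a common solution in $K$, so the guess must succeed.

Either $\tau=0$ or $2^{-\varphi}\le\tau\le2^\varphi$. We try the guesses $b=2^\varphi(1-\varepsilon)^i$ for $i=0,1,\dots$, up to and including the first one below $2^{-\varphi}$, and stop at the first success. If no guess succeeds, then $\tau=0$ and we output $\varnothing$. Otherwise we obtain a set of size at most $\lceil\beta k\rceil$ and a $(2^r,b_0)$-completion of it, where $b_0\ge\rho(1-\varepsilon)\tau$.

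*The halving rounds.* Suppose the current set $Y$ has a $(D,b)$-completion, where $D\ge2$ is a power of two. Take $y$ from Observation 3.5, and apply Proposition 3.6 with

$$D'=D/2,\quad L=\lceil\ln(1/\gamma)\rceil,\quad N=4L(H+D'),\quad b'=(1-2\gamma)b.$$

Condition (3) holds since $(1+\gamma)(1-2\gamma)<1-\gamma\le1-e^{-L}$. Condition (4) holds for $\lambda=1$, since $2(1-1/e)>1$. The vector $y$ satisfies (2) for all $S\supseteq Y$, so the second outcome must occur. We add $R$ to $Y$ and continue with the new completion.

*The last step.* After $r$ halving rounds, $Y$ has a $\bigl(1,(1-2\gamma)^rb_0\bigr)$-completion. Its support contains at most $d+2$ elements in total. Let $\hat Y$ consist of $Y$ and all these elements. By monotonicity,

$$g(\hat Y)=\min_xF(x,\hat Y)\ge(1-2\gamma)^rb_0\ge\bigl(1-e^{-\beta}-O(\varepsilon)\bigr)\tau.$$

Finally,

$$|\hat Y|\le\lceil\beta k\rceil+4\lceil\ln(1/\gamma)\rceil(rH+2^r)+d+2=\beta k+O\bigl(\varepsilon^{-2}d\log^3(d/\varepsilon)\bigr).\qquad∎$$

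### 3.2 Proof of Proposition 3.6

Draw independent samples $u_1,\dots,u_N$ from the distribution $y/D$, and let $R$ be the set of sampled elements. Given the samples, the following procedure is deterministic.

> **Algorithm 1: Repair$(x)$**, for $x\in\Gamma$.
>
> Set $S\gets Y$ and $A\gets\varnothing$.
>
> While $F(x,S)\le(1+\gamma)b'$, define the *gain* of an element $u$ as $F(x,u\mid S)/(b-F(x,S))$, and perform the first applicable step:
>
> 1. If some element has gain larger than $L/D'$, add the first such element to both $S$ and $A$.
> 2. If $(x,S)$ violates (2), stop and **report** $(x,S)$.
> 3. If an unused sample remains, add the next one to $S$.
> 4. Otherwise, stop and **fail**.
>
> When the loop condition no longer holds, **return** $A$.

**Lemma 3.7.** *If Repair$(x)$ returns $A$, then $|A|\le D'$ and $F(x,Y\cup R\cup A)>(1+\gamma)b'$. Moreover, with probability at least $1/2$, Repair$(x)$ fails for no $x\in\Gamma$.*

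*Proof.* Call $b-F(x,S)$ the *deficit*. It is initially at most $b$. By (3), it exceeds $e^{-L}b$ whenever an iteration starts. Adding an element of gain $z$ multiplies the deficit by $1-z\le e^{-z}$. Hence, whenever an iteration starts, the gains of the elements added so far sum to less than $L$.

Every element of $A$ has gain larger than $L/D'$. So $|A|<D'$ at the start of every iteration, and $|A|\le D'$ at the end. The bound on $F$ follows from the loop condition, since $S\subseteq Y\cup R\cup A$.

Now fix $x\in\Gamma$ and let $\sigma=L/D'$. Let $E_i$ be the event that sample $u_i$ is used, and let $Z_i$ be its gain in that case (and $0$ otherwise). Both $E_i$ and the set $S$ at the time of use are determined by $u_1,\dots,u_{i-1}$.

Condition on a history in which $E_i$ occurs. Step 1 did not apply, so $Z_i\in[0,\sigma]$. Step 2 did not apply, so $Z_i$ has conditional mean at least $1/D$. By convexity, $e^{-\lambda Z_i/\sigma}\le1-(1-e^{-\lambda})Z_i/\sigma$. The conditional mean of $e^{-\lambda Z_i/\sigma}$ is thus at most $\exp\bigl(-(1-e^{-\lambda})/(D\sigma)\bigr)$. Since $E_i\subseteq E_{i-1}$, induction gives

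$$\mathbb E\Bigl[\mathbf 1_{E_N}\cdot e^{-\lambda\sum_iZ_i/\sigma}\Bigr]\le\exp\Bigl(-(1-e^{-\lambda})\frac{ND'}{LD}\Bigr).$$

If Repair$(x)$ fails, then $E_N$ occurs and $\sum_iZ_i<L$. The random variable on the left then exceeds $e^{-\lambda D'}$. By Markov's inequality and (4), this has probability at most $e^{-H}\le1/(2|\Gamma|)$. A union bound over $\Gamma$ completes the proof. ∎

*Proof of Proposition 3.6.* Apply Lemma 3.4 to $K=[0,1]^d$. Given a point $x$, the oracle runs Repair$(\bar x)$, where $\bar x$ is given by Lemma 3.3. There are three cases.

- If Repair reports a pair, we halt and output that pair.
- If Repair fails, we halt and start again with new samples. By Lemma 3.7, the expected number of attempts is at most $2$.
- If Repair returns $A$, then $F(x,Y\cup R\cup A)>b'$ by Lemmas 3.3 and 3.7. The oracle returns the inequality $\ell_{x,Y\cup R\cup A}(z)\le b'$ in the variable $z$. This inequality is violated by $x$, and its encoding length is polynomially bounded regardless of $x$.

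An attempt that is never halted produces polynomially many sets $A_j$, each of size at most $D'$, and affine functions $\ell_j\le F(\cdot,Y\cup R\cup A_j)$. These satisfy $\max_j\ell_j>b'$ throughout the cube.

By linear programming duality, we can compute a probability vector $\mu$ such that $\sum_j\mu_j\ell_j\ge b'$ throughout the cube. The affine functions form a space of dimension $d+1$. Thus Carathéodory's theorem lets us reduce the support of $\mu$ to $d+2$ indices, in polynomial time, without changing $\sum_j\mu_j\ell_j$. The result is a $(D',b')$-completion of $Y\cup R$. ∎

**Remark.** Apart from the grid of Lemma 3.3, the algorithm uses submodularity in $X$ only through the convexity of $F$. For general convex-submodular objectives, as in [1], an additive term linear in the dimension is unavoidable. To see this, take $d=n_2=n$, let $P$ be a random $k$-set, and define

$$F(x,Y)=\sum_{u\in Y}(1-x_u)+\max\Bigl\{\delta+\frac{2\|x\|_1}n,\ \frac1k\sum_{u\in P}x_u\Bigr\}.$$

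Then $F(x,P)\ge1$ for all $x\in[0,1]^n$. If $k=\omega(\log n)$, choose $\delta=o(1)$ with $\delta k=\omega(\log n)$. As in the proof of Theorem 2.1, Lemma 2.6 shows that with probability $1-o(1)$ the first term attains the maximum at all of polynomially many queries, and at $x=\mathbf 1_{\hat Y}$. In that event $F(\mathbf 1_{\hat Y},\hat Y)=\delta+2|\hat Y|/n$. A constant fraction of the optimum therefore requires $\Omega(d)$ elements.

## 4 Conclusion and future work

A submodular adversary with $n_1$ elements can be compared with an explicit list of $n_1$ scenarios. When the budget is well above $n_1$, both allow the optimal fraction $1-1/e$. When the budget is well below $n_1$, the list is overcome by a logarithmic increase of the budget, whereas the submodular adversary can force a polynomial increase.

Two questions remain open. The first is the right output size for $k\ll n_1$, between our bounds of $\tilde\Omega(n_1^{2/3}k^{1/3})$ and $\tilde O(n_1)$. By the last remark, a polynomially better algorithm would have to use more than the convexity of the Lovász extension. The second is whether $k=\omega(n_1)$ already suffices in Corollary 3.2.
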